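# The Complexity of the Support Reduction Algorithm for Concave Regression

Claude

*Autonomous unpublished manuscript*

Least squares concave (convex) regression is commonly computed by support reduction, an active set method that adds one knot at a time. We show that with the customary rule for choosing the knot, the method can take exponentially many steps, even when all weights are equal. If the knot is instead chosen as in forward stepwise regression, or so as to give the greatest decrease, the number of steps is polynomial in the sample size and the weight ratio, whatever the design and the data. With unrestricted weights these two rules also take exponentially many steps, even on equally spaced designs. On the examples for the customary rule, Dykstra's algorithm attains accuracy $\epsilon$ in a number of cycles polynomial in the sample size and $\log(1/\epsilon)$. The same examples show that Wolfe's nearest point algorithm, with its original insertion rule, is exponential on simplices.

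KEY WORDS: Concave (convex) regression; Active set methods; Nonnegative least squares; Stepwise regression; Worst-case complexity; Cyclic projections.

## 1. INTRODUCTION

Fitting a concave function by least squares is a problem that goes back to Hildreth (1954). It was the first application that Dykstra (1983) gave of his cyclic algorithm, which he offered as an alternative to methods that search among the constraints. Search methods have since become standard, because they are exact and are usually observed to stop quickly. The familiar proof that they stop, however, only shows that no set of knots is visited twice.

We ask whether the standard search method needs only polynomially many steps on this problem, and we answer the question for four natural rules of selecting the next knot. For two of them, including the customary one, the answer is no even with equal weights. For the other two it is yes with equal weights and any design, but no with general weights.

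## 2. NOTATION AND BACKGROUND MATERIAL

Fix design points $y_1<\cdots<y_n$, weights $w_i>0$, and data $g\in R^n$. Write $(x,z)=\sum w_ix_iz_i$ and $Q(x)=\frac12\|g-x\|^2$. For $1<j<n$, the *coefficient* of $x$ at $j$ is the change of slope

$$\mu_j(x)=\frac{x_{j+1}-x_j}{y_{j+1}-y_j}-\frac{x_j-x_{j-1}}{y_j-y_{j-1}}.$$

The convex regression $g^*$ minimizes $Q$ over $K=\{x:\mu_j(x)\ge0\text{ for all }j\}$. The concave problem is obtained by changing the sign of $g$. As for any projection onto a convex set,

$$Q(x)-Q(g^*)\ge\tfrac12\|x-g^*\|^2,\qquad x\in K.\tag{2.1}$$

Let $h_j$ have coordinates $(y_j-y_i)_+$, so that $\mu_i(h_j)$ is 1 if $i=j$ and 0 otherwise. For a set of knots $\alpha\subset\{2,\ldots,n-1\}$, let $S_\alpha$ be the span of the linear functions and the $h_j$, $j\in\alpha$. The *fit* $x^\alpha$ is the projection of $g$ onto $S_\alpha$. Put

$$v_j(\alpha)=(g-x^\alpha,h_j),\qquad d_j(\alpha)=\operatorname{dist}(h_j,S_\alpha).$$

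Then $v_j(\alpha)=0$ for $j\in\alpha\cup\{1,n\}$, and for the other $j$

$$\mu_j(x^{\alpha\cup j})=v_j(\alpha)/d_j(\alpha)^2.\tag{2.2}$$

We call $v_j(\alpha)$ the *violation* at $j$, and say that $j$ is *violated* if it is positive. The set $\alpha$ is *admissible* if $\mu_j(x^\alpha)>0$ for all $j\in\alpha$. If $\alpha$ is admissible and nothing is violated, then $x^\alpha=g^*$.

Let $D$ be the distance from $y_j$ to the nearest $y_a$ with $a\in\alpha\cup\{1,n\}$. Every $z\in h_j+S_\alpha$ changes slope by 1 at $j\notin\alpha$, so $1\le4\max|z_i|/D$. Hence

$$d_j(\alpha)\ge\tfrac14w_{\min}^{1/2}D.\tag{2.3}$$

## 3. THE ALGORITHM AND ITS NUMBER OF STEPS

Start with $\alpha=\emptyset$. One *step* of the algorithm is as follows.

(i) If nothing is violated, stop. Otherwise choose a violated $j$, and set $\beta=\alpha$ and $x=x^\alpha$.

(ii) Move $x$ in a straight line toward $x^{\beta\cup j}$. Whenever the coefficient at a knot of $\beta$ falls to zero, delete that knot from $\beta$ and continue toward the new $x^{\beta\cup j}$. On arrival, replace $\alpha$ by $\beta\cup j$.

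The sets $\alpha$ are admissible and $Q$ decreases strictly, so the algorithm stops at $g^*$. It is the nonnegative least squares method of Lawson and Hanson (1974), the conic form of the method of Wolfe (1976), and the support reduction algorithm of Groeneboom, Jongbloed, and Wellner (2008). The hinge algorithm of Meyer (2013) differs in how it deletes knots.

We consider four rules for (i). Each maximizes a score over the violated $j$, with ties broken arbitrarily.

1. *Largest violation*, the customary rule: $v_j(\alpha)$.
2. *Largest normalized violation*: $v_j(\alpha)/d_j(\emptyset)$.
3. *Forward stepwise*: $v_j(\alpha)/d_j(\alpha)$.
4. *Greatest decrease*: the amount by which the step lowers $Q$.

*Theorem 3.1.* For every $m\ge1$ there is a problem with unit weights and $n=16m+4$ on which Rule 1 takes at least $2^m$ steps. There is one with unit weights and $n=16m+5$ on which Rule 2 does so. Both statements remain true if (ii) is replaced by exact minimization over $K\cap S_{\alpha\cup j}$, keeping the knots of the minimizer. They also remain true for any procedure that refits and discards knots with nonpositive coefficients until the set is admissible.

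*Theorem 3.2.* For every $m\ge1$ there is a problem with positive weights, $y_i=i$, and $n=18m+9$ on which each of Rules 2, 3, and 4 takes at least $2^m$ steps.

In both theorems the input consists of rational numbers whose numbers of digits are polynomial in $n$.

*Theorem 3.3.* Let $\rho=w_{\max}/w_{\min}$ and $\gamma=(y_n-y_1)/\min_i(y_{i+1}-y_i)$. For every $g$, the number of steps is

- $O(\rho\gamma^2n^5\log(\rho n))$ under Rules 1 and 2,
- $O(\rho^2n^{10}\log(\rho n))$ under Rule 3, and
- $O(\rho n^5\log(\rho n))$ under Rule 4.

The implied constants are absolute.

All proofs are in the Appendix. Together the theorems give the following worst-case behavior.

| | Equal weights, equal spacing | Equal weights, any design | Any weights, any design |
|---|---|---|---|
| Rules 1, 2 | polynomial | exponential | exponential |
| Rules 3, 4 | polynomial | polynomial | exponential |

We do not claim that the exponents in Theorem 3.3 are sharp, and we do not treat randomized rules. A lower bound for all rules at once is impossible, for an elementary reason.

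*Proposition 3.4.* For every problem, some sequence of choices in (i) reaches $g^*$ without deleting a knot.

Exponential examples for the analogous rules of the simplex method are due to Klee and Minty (1972), Jeroslow (1973), and Goldfarb and Sit (1979). From Jeroslow we take the idea of hiding a large improvement behind a very small one. The closest earlier result is that of De Loera, Haddock, and Rademacher (2020). They proved that Wolfe's method is exponential when the improving point of least norm is inserted, and they asked about other rules and about simplices. In all of this work the constraints are designed for the purpose. Here they are those of convexity in one variable.

On the positive side, the linear rate of Lacoste-Julien and Jaggi (2015) for Wolfe's method depends on a geometric condition number. Cui, Li, and Miao (2026) give a different, strongly polynomial algorithm for separable convex quadratic programs whose constraint coefficients have polynomially bounded length. The bounds above for Rules 3 and 4 involve neither the design nor the data.

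## 4. EXAMPLES AND APPLICATIONS

### 4.1 Chains of Blocks

Our examples consist of blocks $B_1,\ldots,B_r$, numbered from left to right. The points of $B_\ell$ have equal spacing $L_\ell$, and one *link point* lies between consecutive blocks. Weights are 1 unless stated otherwise.

Each interior design point is labeled *permanent*, *optional*, or *forbidden*. End points of blocks are permanent and link points are forbidden. There are four kinds of block.

- An *inverter* is a single point.
- A *clip* has three points, and the middle one is optional.
- A *fold* has five points. The middle one is optional and its two neighbors are forbidden.
- A *latch* has points $0,\ldots,8$. Points $1,3,5,7$ are forbidden and have a large weight $W$. Point 4 is permanent, and points $p=2$ and $q=6$ are optional. The latch is *on* if both $p$ and $q$ are knots, and *off* otherwise.

Let $N$ be large, and let $b_\ell$ and $c_\ell>0$ be constants. With $\eta=c_\ell/N$, the link between $B_\ell$ and $B_{\ell+1}$ is of one of two kinds.

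- In the *first kind*, the link point lies a fraction $\eta$ of the way from $B_{\ell+1}$ to $B_\ell$.
- In the *second kind*, it lies midway and has weight $4\eta$, and the left end of $B_{\ell+1}$ has weight 2.

Let $g^0$ vanish except at the right end of each $B_\ell$, where $w_ig^0_i=b_\ell N^\ell$. Define $a_j$ by $(a_j,x)=\mu_j(x)$. The data are

$$g=g^0+G-R\sum_{j\text{ forbidden}}a_j,\qquad G=H\sum_{j\text{ permanent}}h_j.\tag{4.1}$$

For sets with no forbidden knot, the last term of $g$ lowers each forbidden violation by $R$. It has no effect on the fits, the other violations, or the changes in $Q$. We choose $R$ last, so large that no forbidden point is ever violated, and ignore this term from now on.

Call $\alpha$ *regular* if it contains every permanent point and no forbidden one. For such a set, $x^\alpha-G$ does not depend on $H$. We take $H$ so large that all permanent coefficients are positive in every regular fit. Once the algorithm reaches a regular set, it therefore stays among regular sets.

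Define the *input* of $B_\ell$ by

$$t_\ell(x)=b_\ell-c_\ell N^{-\ell-1}\,[\text{value of }x-G\text{ at the left end of }B_{\ell+1}],$$

with $t_r=b_r$. Lemma A.2 shows that, in the limit, regular fits satisfy

$$t_{\ell-1}=b_{\ell-1}-c_{\ell-1}\tau_\ell t_\ell,\tag{4.2}$$

where $\tau_\ell$ is given by the following table.

| Block $B_\ell$ | $\tau_\ell$ |
|---|---|
| inverter | $1/2$ |
| clip | $-1/11$ without its optional knot, $0$ with it |
| fold | $-1/8$ without its optional knot, $1/64$ with it |
| latch | $0$ if off, $1/6$ if on |

Thus a signal passes from right to left. The rightmost block will involve one more large parameter $M$. We take limits by letting $M\to\infty$ and then $N\to\infty$, and we fix the parameters in the order $N,H,M,R$.

### 4.2 Equal Weights

Use links of the first kind. Put $L_\ell=N^{-2\ell}$, and let $L_\ell$ also be the distance from $B_\ell$ to $B_{\ell+1}$. Both $B_1$ and $B_r$ are inverters. Between them lie stages $1,\ldots,m$, numbered from the left. Read from right to left, each stage is a clip, an inverter, a second clip, and a fold.

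Within a stage, take $(b,c)=(0,11)$ for the inverter, $(-1,16)$ for the second clip, and $(1,22)$ for the fold. Take $(10,64)$ for the block just left of the stage, and call its input $t^\circ$ the *output* of the stage.

Let $t,t',t''$ be the inputs of the first clip, the second clip, and the fold. Let $\chi_k$ be 1 if the knot of the $k$th clip is absent, and 0 if it is present. Then (4.2) becomes

$$t'=-1-8\chi_1t,\qquad t''=1+2\chi_2t',\qquad t^\circ=\begin{cases}10+8t''&\text{without the fold knot,}\\10-t''&\text{with it.}\end{cases}\tag{4.3}$$

Finally, take $b_r=-2$ and $(b_{r-1},c_{r-1})=(0,1)$. Append a point at distance $1/M$ to the right of $B_r$, with datum $5N^r$. The point $B_r$ is made optional and is called the *trigger*. The input of stage $m$ is then $-1$ without the trigger and $1$ with it. There are $16m+4$ points in all.

### 4.3 Equal Spacing

Use links of the second kind and unit spacing throughout. There are latches $1,\ldots,m+1$, numbered from the left. Between latch $i+1$ and latch $i$, read from right to left, lie fold $i$ and an inverter. Thus $r=3m+1$ and $n=18m+9$. Latch $i\le m$ has $W_i=N^{3ri}$, and $W_{m+1}=M$.

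Take $b_r=1$. Take $(b,c)=(8,54)$ for folds, $(0,64)$ for inverters, and $(-7,2)$ for the other latches. If $f_i$ and $s_i$ are the inputs of fold $i$ and latch $i$, then $s_{m+1}=1$ and

$$f_i=\begin{cases}8&\text{if latch }i+1\text{ is off,}\\8-9s_{i+1}&\text{if it is on,}\end{cases}\qquad s_i=\begin{cases}-7-8f_i&\text{without the fold knot,}\\-7+f_i&\text{with it.}\end{cases}\tag{4.4}$$

The latches will act as the digits of a binary counter.

### 4.4 Comparison With Cyclic Projections

Dykstra's algorithm converges linearly on polyhedra (Deutsch and Hundal 1994). A standard coordinate descent argument makes the rate explicit in the case we need.

*Proposition 4.1.* Suppose the weights are 1 and the gaps $y_{i+1}-y_i$ are nonincreasing. After $k$ cycles through the constraints $\mu_j\ge0$, $j=2,\ldots,n-1$, Dykstra's iterate $x^{(k)}$ satisfies

$$\|x^{(k)}-g^*\|^2\le\left(1+\frac1{24n^4}\right)^{-k}\|g\|^2.$$

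The problems of Section 4.2 meet these conditions, and $\log\|g\|$ is polynomial in $n$. On them the cyclic algorithm attains accuracy $\epsilon$ in a number of cycles polynomial in $n$ and $\log(1/\epsilon)$, whereas the customary search takes at least $2^{(n-4)/16}$ steps.

### 4.5 The Nearest Point of a Simplex

For a problem of Section 4.2, let $P$ be the projection onto $S_\emptyset^\perp$. Form the simplex with vertices $-Pg$ and $P(Th_j-g)$, $1<j<n$. For large $T$, the vertex $-Pg$ is the one nearest the origin, and its barycentric coordinate $1-\sum\mu_j/T$ is positive in every fit.

Wolfe's method starts at this vertex and never discards it. His original rule inserts the vertex having the least inner product with the current point, and this is Rule 1. His method therefore takes exponentially many steps on these simplices, which answers the two questions mentioned in Section 3.

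## APPENDIX

*Lemma A.1.* During a step in which $j$ enters $\alpha$, the point $x$ lies on the segment from $x^\beta$ to $x^{\beta\cup j}$, and $\theta=\mu_j(x)$ increases. The function $v(\theta)=(g-x,h_j)$ falls from $v_j(\alpha)$ to 0 with slope $-d_j(\beta)^2$, and $dQ/d\theta=-v(\theta)$. Consequently

$$\frac{v_j(\alpha)^2}{2d_j(\emptyset)^2}\le\text{decrease of }Q\le\frac{v_j(\alpha)^2}{2d_j(\alpha)^2}.\tag{A.1}$$

Moreover, the squared length of each straight piece of the path is at most twice the decrease of $Q$ along it.

*Proof.* The points of $S_{\beta\cup j}$ with residual orthogonal to $S_\beta$ form the line $x^\beta+\theta z$, where $z$ is the component of $h_j$ orthogonal to $S_\beta$. The step begins on this line. When a knot with coefficient zero is deleted, the current point lies on the corresponding line for the smaller set.

On each line, $v'=-\|z\|^2=-d_j(\beta)^2$ and $Q'=-v$, and $v$ vanishes at $x^{\beta\cup j}$. The assertions follow by integration, since $v\ge0$ and $d_j(\alpha)\le d_j(\beta)\le d_j(\emptyset)$.

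*Lemma A.2.* Let $\alpha$ be regular in the chain of Section 4.2 or 4.3. The inputs at $x^\alpha$ converge, and their limits satisfy (4.2), except that the input of stage $m$ in Section 4.2 is as stated there. Let $j$ be an optional point of a clip, fold, or latch $B_\ell$.

(a) If $j\notin\alpha$, then $v_j(\alpha)/(L_\ell N^\ell)=Ct_\ell+o(1)$.

(b) If $j\in\alpha$, then $\mu_j(x^\alpha)$ divided by a positive scale factor is $Ct_\ell+o(1)$.

The constant $C$ and the scale factor depend on $\alpha$ only through $\alpha\cap B_\ell$. We have $C<0$ if $j$ is the point $p$ of a latch whose $q$ is absent, and $C>0$ otherwise.

*Proof.* Subtract $G$. Since $\alpha$ is regular, an element of $S_\alpha$ is a free choice of a spline on each block, interpolated at the link points.

Let $z$ and $z'$ be the values at the right end of $B_\ell$ and the left end of $B_{\ell+1}$. A link of the first kind contributes $\frac12(\eta z+(1-\eta)z')^2$ to $Q$. A link of the second kind, together with its extra unit of weight, contributes $\frac12\eta(z+z')^2+\frac12z'^2$. In either case assign a term $\frac12z'^2$ to $B_{\ell+1}$, so that its left end has weight 2. (The corresponding weight in $B_1$ affects none of the assertions.)

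Divide the values on $B_\ell$ by $N^\ell$. The normal equations then say that the scaled values on this block minimize

$$\tfrac12\sum_{i\in B_\ell}w_ix_i^2-\phi\,x_{\rm right}-\phi'x_{\rm left}\tag{A.2}$$

over its splines. Here $\phi-t_\ell$ and $\phi'$ are linear forms in the scaled values, with coefficients $O(1/N)$. The violation at an optional $j$ can also be computed within the block, because $h_j$ differs by an element of $S_\alpha$ from a multiple of a tent function supported inside the block.

The minimizer of (A.2) is linear in $(\phi,\phi')$. Take $(\phi,\phi')=(1,0)$.

- An inverter has the value $1/2$.
- A clip has values $(-1,4,9)/11$ without its knot and $(0,0,1)$ with it.
- A fold has values $(-5,2,9,16,23)/40$ without its knot and $(1,-4,-9,22,53)/64$ with it.

In the last two cases the coefficient at the knot is positive. By (2.2), so is the violation when the knot is absent.

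For a latch that is on, the values tend to $(1,0,-1,0,1,0,-1,0,1)/6$ as $W\to\infty$, and both optional coefficients have positive limits.

Now let the latch be off. A half of the latch with end values $z,z'$ and optional coefficient $\mu$ contributes, through its two heavy points,

$$\frac W{16}\left[(z-z')^2+4(z+z'-\mu)^2\right].$$

To leading order, its coefficient is therefore $z+z'$ if the knot is present, and its violation is $W(z+z')/2$ if the knot is absent. The sum of the two contributions is positive definite on the splines of an off latch. Hence all values are $O(1/W)$, for either end force, and the light points are negligible.

To leading order, the values at points $8,4,0$ are a positive constant times $1/W$ times the following vectors.

| Optional knots present | Values | $z+z'$ at $q$ | $z+z'$ at $p$ |
|---|---|---|---|
| none | $(41,-15,9)$ | $26$ | $-6$ |
| $q$ | $(21,5,-3)$ | $26$ | $2$ |
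| $p$ | $(5,-3,-3)$ | $2$ | $-6$ |

In Section 4.2, as $M\to\infty$, the last block acts as a single point. Its scaled value is $(-2+5)/3=1$ without the trigger and $-2/2=-1$ with it.

In every block, the response to $(\phi,\phi')$, scaled as above, has convergent coefficients. In the limit each block depends only on its right neighbor. The full system therefore tends to a triangular system with unit diagonal, and its solution converges. The computations above give (4.2), (a), and (b).

*Proof of Theorem 3.1.* We use the chain of Section 4.2, and allow any rule whose chosen violation is at least $1/\kappa$ times the largest. Here $\kappa$ is fixed before $N$.

The alternative deletion procedures also preserve regularity. This is clear when only knots with nonpositive coefficients are discarded. For exact minimization, the minimizer with the permanent coefficients left unrestricted is a regular fit, so it satisfies their restrictions anyway. We may assume that the algorithm stops.

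By (4.3), the limiting inputs of all clips and folds are nonzero integers. Lemma A.2 gives two facts about admissible regular sets.

- A knot with negative input is absent and not violated. A knot with positive input is either present or violated.
- A positive violation in $B_\ell$ has exact order $N^{-\ell}$. The trigger, when absent, has violation $(g_n-x_n)/M$, which is positive and tends to 0 as $M\to\infty$. Hence the leftmost violated knot is the one that enters.

*The opening phase.* Let $\alpha^\circ$ be the regular set without the trigger that is obtained by going from right to left and including exactly the optional knots with positive input.

As $M\to\infty$, the fits and violations for all sets without the trigger converge to those of the problem in which the last two points are merged. In that problem $\alpha^\circ$ has strictly positive coefficients, and its other violations are strictly negative. By uniqueness of the solution, no other set has both nonnegative coefficients and nonpositive violations.

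Thus every admissible $\alpha\ne\alpha^\circ$ without the trigger has a positive violation bounded away from zero, while the violation at the trigger tends to zero. For large $M$ the algorithm must reach $\alpha^\circ$ before it can stop or insert the trigger. All later sets are regular.

*Doubling.* Call a set visited from $\alpha^\circ$ onward *$i$-settled* if nothing in stages $1,\ldots,i$ is violated. Consider stage $i$ at an $i$-settled set. By (4.3) there are two cases.

- If $t<0$, the first clip knot is absent and $t'\ge7$. The second clip knot is present, $t''=1$, and $t^\circ=9$.
- If $t>0$, the first clip knot is present and $t'=-1$. The second clip knot is absent, $t''=-1$, and $t^\circ=2$.

The output is positive in both cases. Now take two $i$-settled sets at which $t$ has opposite signs. Between them one of the two clip knots enters. Just before it does, nothing to its left is violated, so that set is $(i-1)$-settled.

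- If the first clip knot is about to enter, then $t\ge1$ and $\chi_1=1$. Hence $t'\le-9$, $t''\le-17$, and $t^\circ<0$.
- If the second is about to enter, then $t'>0$ and $\chi_2=1$. Since $t'\equiv-1\pmod 8$, we have $t'\ge7$ and $t''\ge15$. The fold knot is present, and again $t^\circ<0$.

So each sign change of the input of stage $i$ along the $i$-settled sets produces two s    ign changes of its output along the $(i-1)$-settled sets. Both $\alpha^\circ$ and the final set are $m$-settled, and the input of stage $m$ is $-1$ at the first and $1$ at the second. The output of stage 1 therefore changes sign at least $2^m$ times. This proves the result for Rule 1.

*Rule 2.* Append one more point, at distance 1 to the right, with a large datum $H'$ chosen after $M$ and before $R$. Let $k$ be the former last point. Modulo linear functions, the indicator of the new point equals $h_k$. By the Cauchy–Schwarz inequality, Rule 2 chooses $k$ first when $H'$ is large.

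The coefficient at $k$ is $H'+O(1)$ in every fit that contains $k$, so $k$ is never deleted. These fits reproduce the new datum exactly and otherwise agree with the fits of the old problem.

For every interior $j$ we have $L_1/2\le y_j-y_1\le nL_1$. By (2.3),

$$L_1/8\le d_j(\emptyset)\le\|h_j\|\le n^{3/2}L_1.$$

The preceding argument now applies with $\kappa=8n^{3/2}$.

*Proof of Theorem 3.2.* We use the chain of Section 4.3. By (A.1), none of the three rules chooses $k$ if some violated $j$ satisfies

$$v_k(\alpha)/d_k(\alpha)<v_j(\alpha)/\|h_j\|.\tag{A.3}$$

Suppose a latch contains neither $p$ nor $q$. Every element of $S_\alpha$ then satisfies $3x_3-x_1=3x_5-x_7$ at its heavy points, while $h_p$ and $h_q$ do not. Hence, for an absolute constant $c>0$,

$$d_p(\alpha),\ d_q(\alpha)\ge cW^{1/2}.\tag{A.4}$$

*The opening phase.* Let $o$ be the center of latch $m+1$, and let $M\to\infty$. At the four points of weight $M$, the data equal $Hh_o$.

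At $\alpha=\emptyset$ the three rules coincide. For knots to the left of these four points, $v_j/d_j$ stays bounded. For $p,o,q$ it is $M^{1/2}$ times a convergent quantity, and by the Cauchy–Schwarz inequality the limit is strictly largest, and positive, at $o$. So $o$ enters first.

Consider any set that contains $o$ but neither $p$ nor $q$ of this latch. Its fit converges to the least squares fit subject to equaling $Hh_o$ on the latch. In particular, $o$ is not deleted. The residuals at the four heavy points are the restriction of an element of $S_\alpha$, so the normal equations show that they are $O(1/M)$. Thus $v_p$ and $v_q$ are bounded, and by (A.4) the ratios $v_p/d_p$ and $v_q/d_q$ tend to zero. For the remaining $j$, the violation converges and $\|h_j\|$ does not depend on $M$.

Let $\alpha^\circ$ be the regular set in which latch $m+1$ has no optional knot, all other latches are on, and each fold has its knot exactly when its input is positive. By (4.4) and Lemma A.2, it solves the limiting problem with strict inequalities. As in the previous proof, every other admissible set under consideration has a violation bounded away from zero to the left of the heavy points. By (A.3), the algorithm reaches $\alpha^\circ$.

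*Admissible regular sets.* Induction from the right, using (4.4) and Lemma A.2, gives the following description.

The input $f_i$ is $-1$ if latch $i+1$ is on and 8 if it is off. We have $s_i=1$ unless the knot of fold $i$ is violated, in which case $s_i=-71$. The possibilities for latch $i$ are these.

| $s_i$ | Optional knots present | Violated |
|---|---|---|
| $1$ | none | $q$ |
| $1$ | $q$ | $p$ |
| $1$ | $p,q$ | none |
| $-71$ | none | $p$ |
| $-71$ | $p$ | none |

In the first row, (A.4) gives $v_q/d_q=O(N^rW_i^{-1/2})$. Any violated $j$ to the left of latch $i$ has $v_j/\|h_j\|$ at least a constant times $W_{i-1}^{-1/2}$. By (A.3), $q$ enters only when nothing to its left is violated. All lower latches are then on.

*The counter.* Let $Z$ be the sum of $2^{i-1}$ over the latches $i$ that are on. We show that each step raises $Z$ by at most 1 and preserves the following property, which holds at $\alpha^\circ$:

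(∗) If a latch contains $q$ but not $p$, then all lower latches are on.

Recall that a knot can be deleted only if its coefficient in the current target $x^{\beta\cup j}$ is nonpositive. There are three cases.

First, suppose $p$ or $q$ enters a latch that contains neither. No limiting input changes, so nothing is deleted and $Z$ is unchanged. Property (∗) persists by the observation following the table.

Second, suppose the knot of fold $i$ enters. Then $s_i$ changes from $-71$ to 1. Latch $i$ has no $q$ and stays off, and only its $p$ can be deleted. Again $Z$ and (∗) are unaffected.

Third, suppose $p$ enters latch $i$ when $q$ is present. By (∗) all lower latches are on. Knots in latch $i$ or to its right have positive coefficients in every target, so they remain. We claim that every lower latch loses its $q$.

By Lemma A.1, the moving point is a convex combination of two regular fits with the same knots to the left of latch $i$. In those blocks it therefore satisfies the affine relations (4.2) and Lemma A.2(b), up to $o(1)$.

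The input $f_{i-1}$ moves continuously from near 8 to near $-1$, so at some moment it is 0. At that moment $s_{i-1}=-7+o(1)$, with or without the fold knot. If the $q$ of latch $i-1$ were still present, its coefficient would be negative. It has therefore been deleted, and latch $i-1$ ends the step off.

It follows that $f_{i-2}$ moves from near $-1$ to near 8 during the same step, and so passes through 0. Repeating the argument proves the claim. Thus $Z$ increases by exactly 1. No higher latch contains $q$ alone, since latch $i$ was off before the step, so (∗) is preserved.

Finally, $Z=2^m-1$ at $\alpha^\circ$, and $Z=2^{m+1}-1$ when nothing is violated. At least $2^m$ steps are needed.

*Size of the input.* Each requirement on $N,H,M,H',R$ says that certain rational functions of that parameter have their eventual signs. For $N$ and $H$ we use the leading coefficients in $M$. Each of these functions is formed from determinants of order at most $n$, and its degree and the lengths of its coefficients are polynomial in $n$. By Cauchy's bound on the roots of a polynomial, each of the five parameters in turn can be taken to be an integer with polynomially many digits.

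*Proof of Theorem 3.3.* Write $\Delta=Q(x^\alpha)-Q(g^*)$. We show that $\Delta$ falls geometrically and can occupy only polynomially many scales. This way of obtaining a bound free of the data is in the spirit of Goldberg and Tarjan (1989).

*The scales.* For $a<b$, replace $g^*$ by its chord between $y_a$ and $y_b$. The result is convex, so this raises $Q$ by some $F_{ab}\ge0$.

Let $I$ denote linear interpolation at $\alpha\cup\{1,n\}$. Summing over consecutive elements $a,b$ of this set and using the Pythagorean theorem, we obtain

$$\sum F_{ab}=Q(Ig^*)-Q(g^*)=\Delta+\tfrac12\|I(g^*-x^\alpha)\|^2.$$

Interpolation does not increase the largest absolute coordinate, so by (2.1) the last term is at most $n\rho\Delta$. If $F$ is the largest term in the sum, then

$$F/(1+n\rho)\le\Delta\le nF.\tag{A.5}$$

Every positive value of $\Delta$ thus lies in one of at most $n^2$ fixed intervals, whose end points have ratio at most $2n^2\rho$. If every $k$ consecutive steps reduce $\Delta$ by at least the fraction $\epsilon$, the total number of steps is

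$$O(k\epsilon^{-1}n^2\log(\rho n)).\tag{A.6}$$

*Rules 1 and 2.* By convexity of $Q$,

$$\Delta\le(g-x^\alpha,g^*-x^\alpha)=\sum_{j\notin\alpha}v_j(\alpha)\mu_j(g^*).$$

Fix $j\notin\alpha$ with $v_j(\alpha)\mu^*\ge\Delta/n$, where $\mu^*=\mu_j(g^*)$. Let $\delta$ be the smallest gap. By (2.1),

$$\mu^*=\mu_j(g^*-x^\alpha)\le4\delta^{-1}(2\Delta/w_{\min})^{1/2}.$$

Also $d_i(\emptyset)^2\le nw_{\max}\gamma^2\delta^2$ for every $i$. By (A.1), either rule lowers $Q$ by at least $\Delta/(64n^3\rho\gamma^2)$, and (A.6) applies.

*Rule 4.* Follow the step in which this same $j$ enters, as long as $\theta\le\mu^*/2$. Put $u=g^*-x$. Then $\|u\|^2\le2\Delta$ and $\mu_j(u)\ge\mu^*/2$. Either the slope of $u$ just right of $j$ is at least $\mu^*/4$, or the slope just left of $j$ is at most $-\mu^*/4$. By symmetry assume the former.

Let $z$ vanish up to $y_j$. To the right of $y_j$, let its slope be the positive part of the running minimum of the slopes of $u$, starting from $y_j$. While this slope is positive it is at most that of $u$, and afterward it is zero. Hence $0\le z_i\le2\max_k|u_k|$, and $\|z\|^2\le8n\rho\Delta$.

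Apart from $j$, the slope of $z$ changes only where $\mu_i(u)<0$, and such $i$ belong to $\beta$. Since $\mu_j(z)\ge\mu^*/4$,

$$d_j(\beta)^2\le128n\rho\Delta/\mu^{*2}.$$

Lemma A.1 now gives

$$v(\theta)\ge\frac\Delta{n\mu^*}-\frac{128n\rho\Delta}{\mu^{*2}}\,\theta.$$

The right side vanishes at $\mu^*/(128n^2\rho)\le\mu^*/2$. Integrating up to that point, we find that this step lowers $Q$ by at least

$$\Delta/(256n^3\rho).\tag{A.7}$$

Rule 4 does at least as well, and (A.6) applies.

*Rule 3.* Put $\epsilon=10^{-5}n^{-6}\rho^{-2}$. Suppose that $n^2$ consecutive steps, beginning at a set $\alpha_0$ with $\Delta=\Delta_0$, lower $Q$ by less than $\epsilon\Delta_0$.

These steps contain at most $n^2+n$ deletions, and so at most $3n^2$ straight pieces. By Lemma A.1, each set $\alpha$ visited satisfies $\|x^\alpha-x^{\alpha_0}\|^2\le6n^2\epsilon\Delta_0$. Write $V_i=v_i(\alpha_0)$ and $E^2=6n^3\epsilon\Delta_0w_{\max}$. Since $\|h_j-h_a\|^2\le nw_{\max}(y_j-y_a)^2$,

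$$\left|v_j(\alpha)-v_a(\alpha)-(V_j-V_a)\right|\le E|y_j-y_a|\quad\text{for all }j,a.\tag{A.8}$$

Let $j$ enter $\alpha$ in one of these steps, giving $\alpha'$. Let $a$ be the element of $\alpha\cup\{1,n\}$ nearest to $j$, at distance $D$. Rule 3 maximizes the upper bound in (A.1), and $\Delta\ge\Delta_0/2$. Thus (A.7) and (2.3) give

$$v_j(\alpha)^2\ge\frac{w_{\min}\Delta_0D^2}{4096n^3\rho}>4E^2D^2.$$

Since $v_a(\alpha)=0$, (A.8) yields $V_j-V_a>ED$. Applying (A.8) at $\alpha'$, where $v_j(\alpha')=0$, yields $v_a(\alpha')<0$. Therefore $a\notin\alpha'\cup\{1,n\}$.

Each step thus deletes a knot whose $V$ is smaller than that of the knot it inserts. The nonnegative integer

$$\sum_{i\in\alpha}\#\{k:V_k\ge V_i\}$$

falls at every step, and it starts below $n^2$. This is a contradiction, so (A.6) holds with $k=n^2$.

*Proof of Proposition 3.4.* Let $\alpha$ be admissible and nonempty. For $i\in\alpha$, let $e_i\in S_\alpha$ represent the functional $\mu_i$ on $S_\alpha$. Choose $j\in\alpha$ to minimize $\mu_j(x^\alpha)/\|e_j\|$. Then

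$$x^{\alpha\setminus j}=x^\alpha-\mu_j(x^\alpha)e_j/\|e_j\|^2.$$

The $e_i$ are linearly independent, so $(e_i,e_j)<\|e_i\|\|e_j\|$ for $i\ne j$. It follows that $\alpha\setminus j$ is admissible. By (2.2), $j$ is violated there, and inserting it restores $\alpha$ without a deletion. Start from the knots of $g^*$, remove them one at a time in this way, and reverse the sequence.

*Proof of Proposition 4.1.* Put $e_j=a_j/\|a_j\|$. Dykstra's increments have the form $\lambda_je_j$, and each projection minimizes

$$\psi(\lambda)=\tfrac12\Big\|g+\sum\lambda_je_j\Big\|^2$$

over one coordinate $\lambda_j\ge0$.

Since the gaps are nonincreasing, $\|a_j\|\le\sqrt6/(y_{j+1}-y_j)$. The vectors with coordinates $\|a_j\|(y_i-y_j)_+$ are biorthogonal to the $e_j$, and their entries are at most $\sqrt6\,n$. Hence $\psi$ is strongly convex with modulus $1/(6n^4)$.

A cycle that changes $\lambda$ by $\xi$ lowers $\psi$ by at least $\frac12|\xi|^2$. After its own update, the $j$th partial derivative changes by at most $|\xi_{j+1}|+|\xi_{j+2}|$. At the end of the cycle, $\psi$ restricted to $\lambda\ge0$ therefore has a subgradient of norm at most $2|\xi|$.

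If $\Psi_k$ is the excess of $\psi$ over its minimum after $k$ cycles, strong convexity gives

$$\Psi_k\le12n^4|\xi|^2\le24n^4(\Psi_{k-1}-\Psi_k).$$

The result follows from $\Psi_0\le\frac12\|g\|^2$ and $\Psi_k\ge\frac12\|x^{(k)}-g^*\|^2$.
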